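# Combining Theories Within NP: Polynomial Witnesses and Busy Beavers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decidable, strongly polite theory can be combined with any decidable theory, but this says nothing about the cost. We determine which theories can be combined with every NP theory without leaving NP. We consider disjoint combination over finitely many shared sorts, and quantifier-free formulas that may contain propositional variables. In this setting, the theories in question are exactly the smooth NP theories with a strong witness computable in polynomial time. They are also exactly the theories that reduce in polynomial time to pure equality logic over the same shared domains. No complexity-theoretic assumption is used. The proof attaches to each theory its own Busy Beaver function, which measures its minimal models, and shows that this function must be polynomially bounded. The same function yields a second sharp NP combination theorem, with cardinalities written in binary, and similar characterizations for space classes. As an application, the strongly polite NP theory of semilattices has an NEXP-hard combination with another NP theory.

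## 1 Introduction

Polite theory combination grew out of a concern about cost. Tinelli and Zarba [17] had shown that a *shiny* theory can be combined with any decidable theory, even one that lacks the stable infiniteness required by Nelson and Oppen [9]. Their method computes minimal cardinalities of models, which is NP-hard already for pure equality. Ranise, Ringeissen and Zarba [15] replaced this computation by a *witness*, a function that adds to a formula enough variables to name the elements of a model. Jovanović and Barrett [6] corrected the definition, obtaining what is now called *strong politeness*.

Later work compared these properties mostly in terms of computability. Casal and Rasga [3] proved that shininess and strong politeness coincide for decidable theories. Toledo, Zohar and Barrett [22] showed that finite models do not guarantee a witness: the number of variables in a witness bounds the size of a minimal model, and their theories have minimal models that grow like the Busy Beaver function. Przybocki, Toledo and Zohar [12] then proved that a one-sorted decidable theory can be combined with all decidable theories only if it is strongly polite. Further sharp combination theorems, again about decidability, appear in [20, 21].

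Many of the theories used in solvers are in NP, and Oppen [10] showed that the combination of two stably infinite NP theories stays in NP. Without stable infiniteness, the original concern returns: **which theories can be combined with every NP theory without leaving NP?** Inspecting the polite procedure shows that, for a smooth NP theory, a polynomial-time strong witness is enough. There is no evident reason for it to be necessary. An algorithm for a combined theory may be tailored to that pair of theories, need not use witnesses, and may treat large cardinalities symbolically.

We prove that it is necessary (Theorem 1). Here and below, signatures are disjoint, finitely many sorts are shared, and formulas may contain propositional variables. The proof has two main steps. First, any NP algorithm for the combination with one fixed test theory forces minimal models to have polynomial size. This extends the Busy Beaver argument of [22] from witnesses to arbitrary NP algorithms. Second, polynomial minimal models whose sizes can be certified in NP give a polynomial-time strong witness. The construction of [3] runs through all arrangements of the variables, and so takes exponential time.

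We obtain four further results. For finitely axiomatized one-sorted theories over finite signatures, politeness implies strong politeness with polynomial time preserved (Theorem 2). Writing cardinalities in binary gives a combination theorem that allows exponential minimal models and is sharp on both sides (Theorem 3). Faster growth of minimal models corresponds to larger space classes (Theorem 4). Finally, the obstruction already occurs for a single associative, commutative and idempotent operation (Theorem 5).

Several tools come from earlier work. Probing a theory with test theories is the method of [12], which builds on [2, 19]. Our diagonalization adapts Fortnow and Santhanam's proof of the nondeterministic time hierarchy [5, Theorem 21]. The induction on sorts follows an idea of Rackoff [14], and infinite cardinalities are handled by a theorem of [13].

**Outline:** Section 2 fixes definitions. Section 3 states the characterizations. Section 4 classifies examples, and Section 5 lists remaining questions. The proofs are in the appendix.

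## 2 Preliminary Notions

### 2.1 Many-sorted Logic

Signatures are countable and many-sorted, and domains are non-empty. A $\Sigma$-*theory* $\mathcal T$ is the class of interpretations satisfying some set of $\Sigma$-sentences, which need not be computable. Throughout, $S$ is a fixed, finite, non-empty set of sorts of $\Sigma$, and all properties are taken with respect to $S$.

A *partner* of $\mathcal T$ is a theory $\mathcal T'$ whose signature shares with $\Sigma$ exactly the sorts in $S$ and their equality symbols. The theory $\mathcal T\oplus\mathcal T'$ has the axioms of both.

By a *formula* we mean a quantifier-free formula. As in SMT-LIB, formulas may contain propositional variables. An *arrangement* $\delta$ on a finite set of variables with sorts in $S$ is the conjunction of equalities and disequalities describing a sort-respecting equivalence relation on that set.

A *vector* is an element of $\{1,2,\dots,\infty\}^S$, and it is *finite* if no coordinate is $\infty$. Vectors are ordered coordinatewise, and this order is well-founded. For a vector $c$ and a number $b\ge1$, the vector $\min(c,b)$ is taken coordinatewise.

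The *size* of an interpretation $\mathcal A$ is the vector $(|\sigma^{\mathcal A}|)_{\sigma\in S}$, with every infinite cardinal recorded as $\infty$. The *spectrum* $\mathrm{Spec}_{\mathcal T}(\varphi)$ is the set of sizes of the $\mathcal T$-interpretations that satisfy $\varphi$.

### 2.2 Theory Combination Properties

In the next three definitions, $\varphi$ ranges over formulas and $\mathcal A$ over the $\mathcal T$-interpretations satisfying $\varphi$.

- $\mathcal T$ is *stably infinite* if $(\infty,\dots,\infty)$ belongs to every non-empty spectrum.
- $\mathcal T$ is *smooth* if, for all cardinals $\kappa_\sigma\ge|\sigma^{\mathcal A}|$, some $\mathcal T$-interpretation $\mathcal B$ satisfies $\varphi$ with $|\sigma^{\mathcal B}|=\kappa_\sigma$ for all $\sigma\in S$.
- $\mathcal T$ is *stably finite* if $\mathrm{Spec}_{\mathcal T}(\varphi)$ contains a finite vector that is at most the size of $\mathcal A$.

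A *witness* is a computable function $\mathit{wit}$ on formulas such that:

1. $\varphi$ and $\exists\vec w.\,\mathit{wit}(\varphi)$ are $\mathcal T$-equivalent, where $\vec w$ lists the new variables, including propositional ones;
2. if $\mathit{wit}(\varphi)$ is $\mathcal T$-satisfiable, then it is satisfied by a $\mathcal T$-interpretation in which every element of a sort in $S$ is the value of one of its variables.

The witness is *strong* if condition 2 also holds with $\mathit{wit}(\varphi)\wedge\delta$ in place of $\mathit{wit}(\varphi)$, for every arrangement $\delta$. A theory with a (strong) witness is *(strongly) finitely witnessable*. If it is also smooth, it is *(strongly) polite*.

Propositional variables can be eliminated by case distinction, so they affect none of these properties. They matter only for running times (Remark 1).

### 2.3 Complexity of Theories

Formulas are strings over a fixed finite alphabet, and we assume that they can be parsed and sort-checked in polynomial time. We write $|\varphi|$ for the length of $\varphi$. Numbers are written in binary unless stated otherwise, and $|c|$ is the length of the code of a vector $c$.

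We say that $\mathcal T$ *is in* a complexity class if the set $\mathrm{Sat}(\mathcal T)$ of its satisfiable formulas is. We use two further problems, in which $n$ is a finite vector:

$$\mathrm{Exact}(\mathcal T)=\{(\varphi,n): n\in\mathrm{Spec}_{\mathcal T}(\varphi)\},$$

$$\mathrm{AtLeast}(\mathcal T)=\{(\varphi,n): m\ge n\text{ for some }m\in\mathrm{Spec}_{\mathcal T}(\varphi)\}.$$

## 3 Relationships between witnesses, model sizes and complexity

### 3.1 The Busy Beaver Function of a Theory

**Definition 1.** The *Busy Beaver function* of $\mathcal T$ is

$$\beta_{\mathcal T}(\ell)=\sup\{\,n_\sigma:\ |\varphi|\le\ell,\ n\text{ is minimal in }\mathrm{Spec}_{\mathcal T}(\varphi),\ \sigma\in S\,\},$$

where the supremum of the empty set is $1$.

Two of the properties studied in [22] are statements about this function. The second part below is implicit in the arguments given there.

**Proposition 1.** *A theory $\mathcal T$ is stably finite if and only if $\beta_{\mathcal T}$ takes only finite values. If $|S|=1$, then $\mathcal T$ is finitely witnessable if and only if $\beta_{\mathcal T}$ is bounded by a computable function.*

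### 3.2 Combination Within NP

Ackermann's reduction [1] eliminates uninterpreted functions in favor of equalities, and Kapur and Zarba [7] use reductions of this kind for data structures. We need a version that preserves the shared domains.

**Definition 2.** An *equality reduction* for $\mathcal T$ is a polynomial-time function $\varepsilon$ with the following properties. Let $X$ be the set of variables of $\varphi$ with sorts in $S$.

- $\varepsilon(\varphi)$ is a Boolean combination of propositional variables and of equalities between variables with sorts in $S$. Its variables outside $X$ do not occur in $\varphi$.
- Let $(D_\sigma)_{\sigma\in S}$ be non-empty sets, and let $\alpha$ assign values in them to $X$. Then $\alpha$ extends to an assignment in these sets that satisfies $\varepsilon(\varphi)$ if and only if it extends to a $\mathcal T$-interpretation with these domains that satisfies $\varphi$.

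**Theorem 1.** *There is a theory $\mathcal U_1$ in NP, depending only on $S$, such that the following are equivalent for every theory $\mathcal T$:*

1. *$\mathcal T\oplus\mathcal T'$ is in NP for every partner $\mathcal T'$ in NP.*
2. *$\mathcal T\oplus\mathcal U_1$ is in NP.*
3. *$\mathcal T$ is smooth, $\beta_{\mathcal T}$ is polynomially bounded, and $\mathrm{Exact}(\mathcal T)$ is in NP.*
4. *$\mathcal T$ has an equality reduction.*
5. *$\mathcal T$ is in NP, is smooth, and has a strong witness computable in polynomial time.*

The central step is the bound on $\beta_{\mathcal T}$. Some predicates of $\mathcal U_1$ allow more than $b$ elements only if a certain computation of about $b$ steps succeeds. On its own, $\mathcal U_1$ stays in NP, because a formula that demands so many elements is long enough to pay for the computation. A short $\Sigma$-formula with only large models would obtain the outcome without paying. We let the computation diagonalize against the algorithm for $\mathcal T\oplus\mathcal U_1$. This has to work for each formula separately, since formulas with large minimal models may be rare and hard to find.

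The theorem also separates the polite and shiny methods. The empty one-sorted theory satisfies condition 3, yet its minimal cardinalities include the chromatic numbers of graphs. So, unless $\mathrm P=\mathrm{NP}$, computing minimal cardinalities in polynomial time is not necessary for preserving NP, whereas computing a strong witness in polynomial time is.

Politeness does not imply strong politeness in general [16]. Theorem 1 gives conditions under which it does, with polynomial time preserved.

**Theorem 2.** *Let $\mathcal T$ be smooth.*

1. *Suppose that $|S|=1$, that $\mathcal T$ has a polynomial-time witness, and that $\mathrm{Exact}(\mathcal T)$ is in NP when cardinalities are written in unary. Then the conditions of Theorem 1 hold.*
2. *Suppose that $\mathcal T$ is finitely axiomatized over a finite signature whose sorts all lie in $S$. Then the conditions of Theorem 1 hold if and only if $\beta_{\mathcal T}$ is polynomially bounded.*

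*In particular, if a finitely axiomatized theory over a finite one-sorted signature is polite with a polynomial-time witness, then it has a polynomial-time strong witness.*

**Remark 1.** Propositional variables are needed in Theorem 1, unless $\mathrm P=\mathrm{NP}$. Take one sort and mutually exclusive nullary predicates $P_w$, where $P_w$ forces at least two elements if $w\notin\mathrm{SAT}$. This theory satisfies condition 3. Suppose it has a strong witness that introduces no propositional variables. Then $w\in\mathrm{SAT}$ exactly when $\mathit{wit}(P_w)$ evaluates to true with all variables equal and only $P_w$ true.

### 3.3 Cardinalities in Binary

A theory with exponential minimal models fails the conditions of Theorem 1. It may still combine well with partners that can handle large numbers.

**Definition 3.** A theory $\mathcal T'$ is *in binary NP* if $\mathrm{AtLeast}(\mathcal T')$ is in NP. A theory $\mathcal T$ is *succinctly shiny* if it is smooth, $\beta_{\mathcal T}(\ell)\le2^{p(\ell)}$ for some polynomial $p$, and $\mathrm{Exact}(\mathcal T)$ is in NP.

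Every stably infinite NP theory is in binary NP. So is every NP theory whose shared domains are bounded by a constant, such as bit-vectors of a fixed width.

**Theorem 3.**

1. *$\mathcal T\oplus\mathcal T'$ is in NP for every partner $\mathcal T'$ in binary NP if and only if $\mathcal T$ is succinctly shiny.*
2. *$\mathcal T\oplus\mathcal T'$ is in NP for every succinctly shiny partner $\mathcal T$ if and only if $\mathcal T'$ is in binary NP.*

### 3.4 Beyond NP

A *growth class* $\mathcal F$ is one of the six classes of non-decreasing functions $\mathbb N\to\mathbb N$ in Table 1. A language is in $\mathrm{SPACE}(\mathcal F)$ if some deterministic machine recognizes it and, for some $f\in\mathcal F$, uses space at most $f(\ell)$ on each accepted input of length $\ell$.

| Bound on the functions in $\mathcal F$ | $\mathrm{SPACE}(\mathcal F)$ |
|---|---|
| polynomial | PSPACE |
| exponential, that is, $2^{\mathrm{poly}}$ | EXPSPACE |
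| elementary | elementary |
| primitive recursive | primitive recursive |
| computable | decidable |
| none | computably enumerable |

*Table 1. Growth classes.*

**Theorem 4.** *For each growth class $\mathcal F$, the following are equivalent:*

1. *$\mathcal T\oplus\mathcal T'$ is in $\mathrm{SPACE}(\mathcal F)$ for every partner $\mathcal T'$ in PSPACE.*
2. *$\mathcal T$ is smooth, $\beta_{\mathcal T}\in\mathcal F$, and $\mathrm{Exact}(\mathcal T)$ is in $\mathrm{SPACE}(\mathcal F)$.*

*For every class other than the exponential one, the equivalence also holds when $\mathcal T'$ ranges over all partners in $\mathrm{SPACE}(\mathcal F)$.*

For one sort, the decidable row is essentially the theorem of [12]. By Proposition 1, the last row identifies the role of stable finiteness. Together with smoothness and enumerability of $\mathrm{Exact}(\mathcal T)$, it is exactly what is needed to preserve semi-decidability of satisfiability.

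## 4 A taxonomy of examples

### 4.1 The Table

All theories in Table 2 are one-sorted, smooth, stably finite and in NP, and the first four are strongly polite. The last three columns say whether the combination is in NP for all NP partners, in NP for all partners in binary NP, and decidable for all decidable partners.

| Theory | $\beta_{\mathcal T}$ | $\mathrm{Exact}(\mathcal T)$ | NP | Binary NP | Decidable |
|---|---|---|---|---|---|
| $\mathcal T_{\mathrm{EQ}}$ | at most linear | in NP | yes | yes | yes |
| $\mathcal T_{\mathrm{set}}$ | exponential | in NP | no | yes | yes |
| $\mathcal T_{\mathrm{ACI}}$ | exponential | #P-hard | no | no* | yes |
| $\mathcal T_L$ | at most linear | not in NP | no | no | yes |
| $\mathcal T^s_\varsigma$ | no computable bound | undecidable | no | no | no |

*Table 2. "Exponential" means exponentially but not polynomially bounded. The starred entry assumes that the polynomial hierarchy does not collapse. The other entries are unconditional.*

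### 4.2 The Simple Cases

$\mathcal T_{\mathrm{EQ}}$ has the empty signature and no axioms.

$\mathcal T_{\mathrm{set}}$ describes sets with cardinality bounds. It has unary predicates $R_1,R_2,\dots$. For each expression $B$ built from them by union, intersection and difference, and each $k\ge1$, it has a nullary predicate $[\,|B|\ge k\,]$ with the evident meaning.

$\mathcal T_L$ depends on a decidable language $L\notin\mathrm{NP}$. It has mutually exclusive nullary predicates $P_w$, and $P_w$ forces at least two elements when $w\notin L$.

$\mathcal T^s_\varsigma$ is the smooth Busy Beaver theory of [22], over one unary function.

### 4.3 Semilattices

The theory $\mathcal T_{\mathrm{ACI}}$ says that one binary operation $\sqcap$ is associative, commutative and idempotent.

**Theorem 5.** *The theory $\mathcal T_{\mathrm{ACI}}$ is in NP and is strongly polite. Nevertheless:*

1. *$\mathcal T_{\mathrm{ACI}}\oplus\mathcal T'$ is NEXP-hard for some partner $\mathcal T'$ in NP.*
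2. *$\mathrm{Exact}(\mathcal T_{\mathrm{ACI}})$ is #P-hard under polynomial-time Turing reductions, even for cardinalities that are powers of two.*

By the second part, satisfiability for a semilattice operation on $k$-bit vectors is #P-hard when $k$ is part of the input. This holds even if $k$ is written in unary and no bit-vector operation is used.

## 5 Conclusion

For disjoint combination over finitely many shared sorts, an NP theory preserves NP with all partners exactly when it is strongly polite with a polynomial-time strong witness. The growth of minimal models, which obstructs witnesses in [22], obstructs every other combination algorithm as well.

Two questions remain. The first is whether Theorem 4 has an analogue for nondeterministic exponential time. Our diagonalization writes a whole certificate into a predicate name, which is too expensive at that scale. The second is what replaces Theorem 1 when the set of shared sorts grows with the input, as it does for parametric sorts.

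## A Preliminaries of the Appendix

A theory is *finitely smooth* if the following holds. Let $\mathcal A$ be a $\mathcal T$-interpretation satisfying a formula $\varphi$, and for each $\sigma\in S$ with $\sigma^{\mathcal A}$ finite choose a finite $\kappa_\sigma\ge|\sigma^{\mathcal A}|$. Then some $\mathcal T$-interpretation satisfying $\varphi$ has exactly $\kappa_\sigma$ elements in each such sort.

**Lemma 1** ([13, Theorem 3]). *A stably finite and finitely smooth theory over a countable signature is smooth.*

The next lemma is standard; see [4, 12] for one sort.

**Lemma 2.** *Let $\mathcal T'$ be a partner of $\mathcal T$. From a formula $\theta$ over the combined signature one can generate, in nondeterministic polynomial time, pairs $(\varphi,\varphi')$ of formulas over the respective signatures, so that $\theta$ is $\mathcal T\oplus\mathcal T'$-satisfiable if and only if $\mathrm{Spec}_{\mathcal T}(\varphi)$ meets $\mathrm{Spec}_{\mathcal T'}(\varphi')$ for some generated pair.*

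*Proof.* Name subterms by fresh variables, adding their defining equations, until each atom is over one signature. Guess truth values for the atoms and propositional variables that make the result true. Guess an arrangement $\delta$ on its variables with sorts in $S$. Let $\varphi$ and $\varphi'$ be the conjunctions of $\delta$ with the resulting literals of the two signatures.

If $\theta$ has a model, then the guesses read off from it give a pair whose spectra both contain its size.

Conversely, let $n$ lie in both spectra. By the downward Löwenheim–Skolem theorem, there are a $\mathcal T$-interpretation $\mathcal A\models\varphi$ and a $\mathcal T'$-interpretation $\mathcal A'\models\varphi'$, both of size $n$ and with countable domains. Their domains of each sort in $S$ are therefore equinumerous. Both satisfy $\delta$, so $x^{\mathcal A}\mapsto x^{\mathcal A'}$, for $x$ in $\delta$, is a finite partial bijection. It extends to bijections of these domains. Identifying the domains along the bijections gives a $\mathcal T\oplus\mathcal T'$-interpretation of $\theta$. ∎

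**Lemma 3.** *If $\mathcal T$ is smooth and $\beta_{\mathcal T}$ is finite-valued, then $\theta$ is $\mathcal T\oplus\mathcal T'$-satisfiable if and only if there are a generated pair $(\varphi,\varphi')$ and a finite vector $n$ with*

$$(\varphi,n)\in\mathrm{Exact}(\mathcal T)\quad\text{and}\quad(\varphi',n)\in\mathrm{AtLeast}(\mathcal T').$$

*One may require $\max n\le\beta_{\mathcal T}(|\varphi|)$. The second condition reduces to $\mathrm{Sat}(\mathcal T')$ in time polynomial in $|\varphi'|+\max n$.*

*Proof.* By smoothness, $\mathrm{Spec}_{\mathcal T}(\varphi)$ is upward closed. So it meets $\mathrm{Spec}_{\mathcal T'}(\varphi')$ exactly when one of its elements lies below an element of the latter, and this element can be taken minimal. For the reduction, add to $\varphi'$ the statement that $n_\sigma$ fresh variables of sort $\sigma$ are distinct, for each $\sigma\in S$. ∎

Let $g\ge1$ be non-decreasing. We say that $\mathcal T$ *shrinks at rate* $g$ if, for every formula $\varphi$ and every vector $c$,

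$$\mathrm{Spec}_{\mathcal T}(\varphi)\text{ has an element}\le c\ \Longrightarrow\ \text{it has an element}\le\min\big(c,\,g(|\varphi|+|c|)\big).$$

Logarithms below are binary and rounded up. Each growth class is closed under sums and under composition with polynomials on either side. With $g$ and $h$, it also contains $\ell\mapsto g(\ell+C\log(h(\ell)+2))$ for every constant $C\in\mathbb N$.

**Lemma 4.** *If $\mathcal T$ shrinks at a rate $g$ in a growth class $\mathcal F$, then $\beta_{\mathcal T}\in\mathcal F$.*

*Proof.* Choose $C$ so that $|c|\le C\log(B+2)$ whenever the finite coordinates of $c$ are at most $B$. Given $\ell$, put

$$B_0=0,\qquad B_{j+1}=B_j+g\big(\ell+C\log(B_j+2)\big).$$

As a function of $\ell$, each $B_j$ lies in $\mathcal F$.

Let $|\varphi|\le\ell$, and let $n$ be minimal in $\mathrm{Spec}_{\mathcal T}(\varphi)$. We claim that if some coordinate of $n$ exceeds $B_j$, then some coordinate lies in $(B_j,B_{j+1}]$.

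Suppose not. Let $c$ agree with $n$ where $n_\sigma\le B_j$, and be $\infty$ elsewhere. Since $n\le c$, the spectrum contains some $m\le\min(c,B_{j+1})$. Where $n_\sigma\le B_j$, we have $m_\sigma\le n_\sigma$. At the other coordinates, of which there is at least one, $m_\sigma\le B_{j+1}<n_\sigma$. This contradicts the minimality of $n$.

If some coordinate exceeded $B_{|S|}$, the claim would give $|S|$ further coordinates, one in each of $|S|$ disjoint intervals. That is impossible, so $\beta_{\mathcal T}(\ell)\le B_{|S|}$. ∎

## B Proof of Proposition 1

Every element of a spectrum lies above a minimal one. Hence stable finiteness says exactly that all minimal elements are finite. In that case each spectrum has finitely many minimal elements, by Dickson's lemma. There are finitely many formulas of each length, so $\beta_{\mathcal T}$ is finite-valued. The converse is immediate.

Let $|S|=1$. If $\mathit{wit}$ is a witness, then a satisfiable $\varphi$ has a model of size at most $|\mathit{wit}(\varphi)|$. Maximizing over $|\varphi|\le\ell$ gives a computable bound on $\beta_{\mathcal T}(\ell)$.

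Conversely, let $f$ be a computable bound, and put $\mathit{wit}(\varphi)=\varphi\wedge\bigwedge_{i=1}^{f(|\varphi|)}x_i=x_i$ with fresh variables $x_i$ of the sort in $S$. These variables can name all elements of that sort in a minimal model, so $\mathit{wit}$ is a witness. ∎

## C The Test Theories

We reserve nullary predicates $P_w$, for $w\in\{0,1\}^*$, that do not occur in the theory being tested. The symbol $P_w$ has length $\Theta(|w|+1)$.

Let $\mathbf A=(A_w)$ be a family of sets of vectors, each defined by a Boolean combination of sentences "sort $\sigma$ has at least $k$ elements". The theory $\mathcal U[\mathbf A]$ has the sorts $S$ and the predicates $P_w$. Its axioms say that at most one $P_w$ holds, and that $P_w$ implies that the size lies in $A_w$. Define

$$\mathrm{Up}(\mathbf A)=\{(w,k):k\text{ is a finite vector and }k\le m\text{ for some }m\in A_w\}.$$

**Lemma 5.**

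1. *For a $\Sigma$-formula $\varphi$, the formula $\varphi\wedge P_w$ is $\mathcal T\oplus\mathcal U[\mathbf A]$-satisfiable if and only if $\mathrm{Spec}_{\mathcal T}(\varphi)$ meets $A_w$.*
2. *If $\mathrm{Up}(\mathbf A)$, with $k$ in unary, is in NP (or PSPACE), then so is $\mathcal U[\mathbf A]$. If it is in NP with $k$ in binary, then $\mathcal U[\mathbf A]$ is in binary NP.*

*Proof.* For part 1, a model of $\varphi\wedge P_w$ has its size in both sets. Conversely, a model of $\varphi$ with size in $A_w$ can be expanded by making only $P_w$ true.

For part 2, let $\psi$ be a formula of $\mathcal U[\mathbf A]$. Predicates that do not occur in $\psi$ can be made false in any model. Guess an arrangement on the variables of $\psi$, values for its propositional variables, and at most one of its predicates to be true. Check that $\psi$ evaluates to true. Let $k_\sigma$ be the number of classes of sort $\sigma$, or $1$ if there are none. Accept if no predicate was chosen, or if $P_w$ was chosen and $(w,k)\in\mathrm{Up}(\mathbf A)$.

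To decide whether $(\psi,n)\in\mathrm{AtLeast}(\mathcal U[\mathbf A])$, replace $k$ by the coordinatewise maximum of $k$ and $n$. ∎

Table 3 lists the sets that we use. Tuples are coded as binary strings with linear overhead. In a name $w$, the component $e$ is a program for a Turing machine $M_e$, the component $\varphi$ is an arbitrary string, and $c$ is a vector. We write $\theta(w)$ for the string $(\varphi)\wedge P_w$, and ${\downarrow}c$ for the set of vectors $\le c$. The size and gap names are many-sorted versions of test theories used in [12, 19, 21].

| Name $w$ | $A_w$ |
|---|---|
| $\langle\mathsf{size},n\rangle$, with $n$ finite | $\{n\}$ |
| $\langle\mathsf{gap},n,m,e\rangle$, with $n\le m$ finite and $M_e$ deterministic | $\{m\}$ if $M_e$ halts on the empty input, and $\{n,m\}$ otherwise |
| $\langle\mathsf{tree},e,\varphi,c,t,b,y\rangle$, with $t,b\ge1$ and $y\in\{0,1\}^{\le t}$ | ${\downarrow}c$ if $w$ is good, and ${\downarrow}\min(c,F(b))$ otherwise |
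| $\langle\mathsf{space},e,\varphi,c\rangle$, with $M_e$ deterministic | ${\downarrow}\min(c,s)$ if $M_e$ accepts $\theta(w)$ using exactly $s\ge1$ cells, and ${\downarrow}c$ if it does not accept |

*Table 3. Names and their sets of sizes. The numbers $t$ and $b$ are written in binary.*

It remains to define *good*. In a tree name, $M_e$ is nondeterministic and makes one binary choice at each step. Fix $e,\varphi,c,t,b$. Write $w_y$ for the name with last component $y$, put $\theta_y=\theta(w_y)$, and let $\lambda$ be the empty string.

- If $|y|<t$, then $w_y$ is good when $M_e$ has accepting runs of at most $b$ steps on both $\theta_{y0}$ and $\theta_{y1}$.
- If $|y|=t$, then $w_y$ is good when the run of $M_e$ on $\theta_\lambda$ with choices $y$ does not accept within $t$ steps.

This definition refers only to machines and strings, so it is not circular. Goodness can be verified nondeterministically in time polynomial in $|w_y|+b$.

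We define three theories, each of which uses the size and gap names:

- $\mathcal U_1$ also uses the tree names, with $F(b)=b$.
- $\mathcal U_2$ also uses the tree names, with $F(b)=2^b$.
- $\mathcal U_3$ also uses the space names.

For every string $w$ that a theory does not use, $A_w$ is the set of all vectors.

**Lemma 6.** *$\mathcal U_1$ is in NP, $\mathcal U_2$ is in binary NP, and $\mathcal U_3$ is in PSPACE.*

*Proof.* We apply Lemma 5. For size and gap names, $(w,k)\in\mathrm{Up}(\mathbf A)$ means $k\le n$ and $k\le m$, respectively.

For a tree name, it means that $k\le c$, and that $\max k\le F(b)$ or $w$ is good. The comparisons take polynomial time, and goodness has to be verified only if $\max k>F(b)$. In that case the code of $k$ has length at least $b$. This is true both for $F(b)=b$ with $k$ in unary and for $F(b)=2^b$ with $k$ in binary. So the verification takes time polynomial in the input.

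For a space name, it means that $k\le c$ and that $M_e$ does not accept $\theta(w)$ using fewer than $\max k$ cells. With $k$ in unary, this is decidable in polynomial space. ∎

**Lemma 7.** *Let $i\in\{1,2,3\}$. Then $\mathrm{Exact}(\mathcal T)$ is polynomial-time many-one reducible to $\mathrm{Sat}(\mathcal T\oplus\mathcal U_i)$. If the latter is computably enumerable and $\mathcal T$ is stably finite, then $\mathcal T$ is smooth.*

*Proof.* The reduction sends $(\varphi,n)$ to $\varphi\wedge P_{\langle\mathsf{size},n\rangle}$.

For the second statement, let $n\le m$ be finite vectors with $n\in\mathrm{Spec}_{\mathcal T}(\varphi)$. Suppose $m\notin\mathrm{Spec}_{\mathcal T}(\varphi)$. Then $\varphi\wedge P_{\langle\mathsf{gap},n,m,e\rangle}$ is satisfiable exactly when $M_e$ does not halt. This makes non-halting computably enumerable, which is false. Hence $m\in\mathrm{Spec}_{\mathcal T}(\varphi)$.

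Now take $\mathcal A$ and $\kappa$ as in the definition of finite smoothness. By stable finiteness, the spectrum contains a finite $n$ that is at most the size of $\mathcal A$. Raise $n_\sigma$ to $\kappa_\sigma$ wherever $\sigma^{\mathcal A}$ is finite. By the previous paragraph, the resulting vector is in the spectrum. So $\mathcal T$ is finitely smooth, and Lemma 1 applies. ∎

**Lemma 8.** *Let $i\in\{1,2\}$, and let $F$ be the function used in $\mathcal U_i$. If $\mathcal T\oplus\mathcal U_i$ is in NP, then $\mathcal T$ shrinks at rate $F\circ q$ for some polynomial $q$.*

*Proof.* Let $M_e$ accept $\mathrm{Sat}(\mathcal T\oplus\mathcal U_i)$. Choose $d\ge1$ so that all its runs on inputs of length $\ell\ge2$ halt within $\ell^d$ steps. There is a constant $C$ such that all tree names with program $e$ satisfy

$$|\theta_y|\le C\big(|\varphi|+|c|+\log t+\log b+|y|+1\big).$$

Choose $N_0\ge C+1$ so that $C\big(N+(2d^2+3d)\log N+1\big)\le N^2$ for all $N\ge N_0$. Given a $\Sigma$-formula $\varphi$ and a vector $c$, set

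$$N=|\varphi|+|c|+N_0,\qquad t=N^{2d},\qquad b=N^{d(2d+1)}.$$

Then $|\theta_\lambda|\le N^2$, and for $|y|\le t$ we have

$$|\theta_y|\le N^2+Ct\le(C+1)t\le N^{2d+1}.$$

So every run on $\theta_\lambda$ halts within $t$ steps, and every run on any $\theta_y$ halts within $b$ steps.

Suppose that $\mathrm{Spec}_{\mathcal T}(\varphi)$ has an element $\le c$ but none $\le\min(c,F(b))$. By Lemma 5, for every $y$ with $|y|\le t$,

$$\theta_y\text{ is satisfiable}\iff w_y\text{ is good}.\tag{1}$$

Let $|y|<t$. Since $M_e$ is correct and halts within $b$ steps, $w_y$ is good exactly when $\theta_{y0}$ and $\theta_{y1}$ are both satisfiable. By (1) and induction on the depth, $\theta_\lambda$ is satisfiable if and only if $w_y$ is good for every $y\in\{0,1\}^t$.

The latter says that no run of $M_e$ accepts $\theta_\lambda$, that is, that $\theta_\lambda$ is unsatisfiable. This is a contradiction. So $q(x)=(x+N_0)^{d(2d+1)}$ is as required. ∎

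## D Proof of Theorem 1

**(1) ⇒ (2).** By Lemma 6, $\mathcal U_1$ is a partner in NP.

**(2) ⇒ (3).** Lemmas 8 and 4 show that $\beta_{\mathcal T}$ is polynomially bounded. By Proposition 1, $\mathcal T$ is stably finite. Lemma 7 then shows that $\mathcal T$ is smooth and that $\mathrm{Exact}(\mathcal T)$ is in NP.

**(3) ⇒ (1).** Guess the pair and the vector $n$ of Lemma 3. Since $\max n$ is polynomially bounded, both conditions of that lemma can be verified in nondeterministic polynomial time.

**(3) ⇒ (4).** Let $X$ be the set of variables of $\varphi$ with sorts in $S$. Compute a number $r$, polynomial in $|\varphi|$, with $\beta_{\mathcal T}(|\varphi\wedge\delta|)\le r$ for every arrangement $\delta$ on $X$.

Take fresh propositional variables $e_{x,x'}$, for $x,x'\in X$ of the same sort, and $u_{\sigma,j}$, for $\sigma\in S$ and $1\le j\le r$. Call a valuation of these variables *valid* if:

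- the $e_{x,x'}$ describe an equivalence relation, with arrangement $\delta$;
- for some vector $n$ with $\max n\le r$, the variable $u_{\sigma,j}$ is true exactly when $j\le n_\sigma$;
- $(\varphi\wedge\delta,n)\in\mathrm{Exact}(\mathcal T)$.

Validity is an NP property of $\varphi$ and the valuation. The Cook–Levin construction therefore gives, in time polynomial in $|\varphi|$, a propositional formula $\chi(\vec e,\vec u,\vec z)$, with $\vec z$ fresh, such that $\exists\vec z.\,\chi$ defines the valid valuations. With fresh variables $v_{\sigma,j}$ of sort $\sigma$, put

$$\varepsilon(\varphi)=\chi\ \wedge\bigwedge_{x,x'}\big(e_{x,x'}\leftrightarrow x=x'\big)\ \wedge\bigwedge_{\sigma\in S}\ \bigwedge_{1\le i<j\le r}\big(u_{\sigma,j}\to v_{\sigma,i}\ne v_{\sigma,j}\big).$$

Take $(D_\sigma)$ and $\alpha$ as in Definition 2, and let $\delta$ be the arrangement that $\alpha$ satisfies. By construction, $\alpha$ extends to an assignment satisfying $\varepsilon(\varphi)$ if and only if

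$$\text{some }n\in\mathrm{Spec}_{\mathcal T}(\varphi\wedge\delta)\text{ has }n_\sigma\le\min(r,|D_\sigma|)\text{ for all }\sigma\in S.\tag{2}$$

Assume (2). By smoothness, some $\mathcal T$-interpretation $\mathcal A\models\varphi\wedge\delta$ has $|\sigma^{\mathcal A}|=|D_\sigma|$ for all $\sigma\in S$. The finite partial bijection $x^{\mathcal A}\mapsto\alpha(x)$ extends to bijections $\sigma^{\mathcal A}\to D_\sigma$. Transporting $\mathcal A$ along them gives the interpretation required by Definition 2.

Conversely, the size of such an interpretation lies in $\mathrm{Spec}_{\mathcal T}(\varphi\wedge\delta)$. A minimal element below it satisfies (2), by the choice of $r$.

**(4) ⇒ (5).** A formula $\varphi$ is $\mathcal T$-satisfiable exactly when $\varepsilon(\varphi)$ is satisfiable, so $\mathcal T$ is in NP. An assignment satisfying $\varepsilon(\varphi)$ still does so when the domains are enlarged, so $\mathcal T$ is smooth. With one more fresh variable $v_\sigma$ of each sort in $S$, define

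$$\mathit{wit}(\varphi)=\varphi\wedge\varepsilon(\varphi)\wedge\bigwedge_{\sigma\in S}v_\sigma=v_\sigma.$$

This formula implies $\varphi$. By Definition 2, the new variables can be chosen to satisfy it in any $\mathcal T$-interpretation of $\varphi$. So the first condition on witnesses holds.

Let a $\mathcal T$-interpretation $\mathcal A$ satisfy $\mathit{wit}(\varphi)\wedge\delta$ for an arrangement $\delta$. For $\sigma\in S$, let $D_\sigma$ be the set of values in $\mathcal A$ of the variables of sort $\sigma$ in this formula. These sets are non-empty, and the assignment of $\mathcal A$ satisfies $\varepsilon(\varphi)$ within them. Hence some $\mathcal T$-interpretation $\mathcal B\models\varphi$ has the domains $D_\sigma$ and agrees with $\mathcal A$ on $X$.

Give the variables of $\mathit{wit}(\varphi)\wedge\delta$ that do not occur in $\varphi$ their values from $\mathcal A$. Then $\mathcal B\models\mathit{wit}(\varphi)\wedge\delta$, and its variables name every element of every $D_\sigma$. So the witness is strong.

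**(5) ⇒ (3).** Consider arrangements $\delta$ on the variables of $\mathit{wit}(\varphi)$ with sorts in $S$, and let $\#\delta$ list the number of classes of each sort. If $\mathit{wit}(\varphi)\wedge\delta$ is $\mathcal T$-satisfiable, then $\#\delta\in\mathrm{Spec}_{\mathcal T}(\varphi)$, because the witness is strong.

Conversely, any $\mathcal T$-interpretation of $\varphi$ can be changed on the new variables so as to satisfy $\mathit{wit}(\varphi)$. It then satisfies some such $\delta$, and $\#\delta$ is at most its size.

Every minimal element of the spectrum is therefore of the form $\#\delta$, and its coordinates are at most $|\mathit{wit}(\varphi)|$. Thus $\beta_{\mathcal T}$ is polynomially bounded. By smoothness, $(\varphi,n)\in\mathrm{Exact}(\mathcal T)$ exactly when $\mathit{wit}(\varphi)\wedge\delta$ is satisfiable for some $\delta$ with $\#\delta\le n$. This is an NP condition. ∎

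## E Proof of Theorem 2

Suppose that $\beta_{\mathcal T}$ is bounded by a polynomial $p$ with natural coefficients. By smoothness, $n\in\mathrm{Spec}_{\mathcal T}(\varphi)$ if and only if $\min(n,p(|\varphi|))\in\mathrm{Spec}_{\mathcal T}(\varphi)$. So in condition 3 of Theorem 1 it suffices that $\mathrm{Exact}(\mathcal T)$ be in NP with cardinalities in unary.

In part 1, the proof of Proposition 1 bounds $\beta_{\mathcal T}$ by the length of the witness, which is polynomial. Hence condition 3 holds.

In part 2, the unary problem is always in NP. Indeed, an interpretation of a fixed finite signature with the given cardinalities has a description of polynomial length. One can guess it, and evaluate $\varphi$ and the finitely many axioms in polynomial time.

The last statement of the theorem follows from these two observations. ∎

## F Proof of Theorem 3

Let $\mathcal T$ be succinctly shiny and $\mathcal T'$ be in binary NP. The vector $n$ of Lemma 3 has polynomial length in binary. Guessing it and verifying the two conditions shows that $\mathcal T\oplus\mathcal T'$ is in NP. This proves both "if" directions.

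For the converse in part 1, take the partner $\mathcal U_2$, which is in binary NP by Lemma 6. Lemmas 8 and 4 bound $\beta_{\mathcal T}$ exponentially, so $\mathcal T$ is stably finite. Lemma 7 gives the other two requirements.

For the converse in part 2, let $\mathcal T=\mathcal U[\mathbf A]$, where $A_w=\{m:m\ge n\}$ if $w$ codes a finite vector $n$, and $A_w$ contains all vectors otherwise. This theory is smooth, since adding elements preserves its axioms.

Each successful guess in the proof of Lemma 5 contributes to the spectrum exactly the vectors above $k$, or above both $k$ and $n$ if a predicate coding $n$ was chosen. Hence $\beta_{\mathcal T}$ is exponentially bounded and $\mathrm{Exact}(\mathcal T)$ is in NP. So $\mathcal T$ is succinctly shiny.

If $w$ codes $n$, then by Lemma 5, $(\varphi',n)\in\mathrm{AtLeast}(\mathcal T')$ exactly when $\varphi'\wedge P_w$ is $\mathcal T\oplus\mathcal T'$-satisfiable. By assumption, this is in NP. ∎

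## G Proof of Theorem 4

**(2) ⇒ (1).** Suppose first that $\mathcal F$ is the last class of Table 1. Search through all pairs and finite vectors in Lemma 3, running the semi-decision procedures for its two conditions in parallel. This works for every computably enumerable partner.

For the other classes, choose a space-constructible $f\in\mathcal F$ that bounds $\beta_{\mathcal T}$. Try all pairs, and all $n$ with $\max n\le f(|\varphi|)$, reusing space. The query to $\mathrm{Exact}(\mathcal T)$ has length $O(|\varphi|+\log f(|\varphi|))$. The query to $\mathrm{Sat}(\mathcal T')$ has length polynomial in $|\varphi'|+f(|\varphi|)$.

If $\mathcal T'$ is in PSPACE, the closure properties in Appendix A bound the total space by a function in $\mathcal F$. Every class other than the exponential one is closed under composition. For these classes the same bound holds when $\mathcal T'$ is in $\mathrm{SPACE}(\mathcal F)$.

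**(1) ⇒ (2).** By Lemma 6, $\mathcal U_3$ is in PSPACE. Let $M_e$ recognize $\mathrm{Sat}(\mathcal T\oplus\mathcal U_3)$, with space bound $f\in\mathcal F$ on accepted inputs. We may assume $f\ge1$.

Suppose that $\mathrm{Spec}_{\mathcal T}(\varphi)$ has an element $\le c$, and put $w=\langle\mathsf{space},e,\varphi,c\rangle$. If $M_e$ did not accept $\theta(w)$, then $A_w={\downarrow}c$, and $\theta(w)$ would be satisfiable. This contradicts the correctness of $M_e$.

So $M_e$ accepts $\theta(w)$, using some space $s\le f(|\theta(w)|)$, and $\theta(w)$ is satisfiable. By Lemma 5, the spectrum has an element $\le\min(c,s)$. Since $|\theta(w)|=O(|\varphi|+|c|)$, the theory $\mathcal T$ shrinks at a rate in $\mathcal F$.

Lemma 4 gives $\beta_{\mathcal T}\in\mathcal F$, so $\mathcal T$ is stably finite. Lemma 7 gives the rest of condition 2. ∎

## H Proof of Theorem 5

Write $x\sqsubseteq y$ for $x\sqcap y=x$.

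**Membership in NP.** In a semilattice, each map $x\mapsto[a\sqsubseteq x]$ is a homomorphism to $(\{0,1\},\min)$, and these maps separate points. Products of semilattices are semilattices. So a conjunction of literals is satisfiable exactly when each of its disequalities can be satisfied in $(\{0,1\},\min)$ together with all its equalities. Guessing the literals and these assignments gives an NP algorithm.

**Strong politeness.** A chain of new elements, of any cardinality, can be placed above a semilattice. Hence $\mathcal T_{\mathrm{ACI}}$ is smooth. A semilattice generated by $\ell$ elements has at most $2^\ell$ elements. So satisfiable formulas have finite models, and minimal cardinalities can be computed by search. The theory is therefore shiny. Decidable shiny theories are strongly polite [3].

**Formulas that count.** For a finite partial order $(Q,\le)$, let $d(Q)$ be the number of its down-sets. Take variables $z$ and $a_p,b_p$ for $p\in Q$, and put

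$$\varphi_Q=\bigwedge_p a_p\sqsubseteq z\ \wedge\bigwedge_{q\not\le p}a_p\sqsubseteq b_q\ \wedge\bigwedge_{q\le p}\neg(a_p\sqsubseteq b_q).$$

The down-sets under intersection form a model, with $z=Q$, $a_p=\{r:r\le p\}$ and $b_q=\{r:q\not\le r\}$.

In any model, associate with each down-set $I$ the meet $m_I$ of $z$ and all $b_q$ with $q\notin I$. Then $a_p\sqsubseteq m_I$ holds exactly when no $q\le p$ lies outside $I$, that is, exactly when $p\in I$. So the elements $m_I$ are distinct. By smoothness,

$$\mathrm{Spec}_{\mathcal T_{\mathrm{ACI}}}(\varphi_Q)=\{n:n\ge d(Q)\}.\tag{3}$$

**Part 1.** Let $K\subseteq\{0,1\}^*$ be NEXP-complete, accepted in nondeterministic time $O(2^{\ell^j})$. Let $A_w$ contain all sizes if $w\in K$, and only the sizes below $2^{|w|^j}$ otherwise.

With $k$ in unary, $\mathrm{Up}(\mathbf A)$ is in NP, since membership in $K$ has to be verified only when $k\ge2^{|w|^j}$. So $\mathcal U[\mathbf A]$ is in NP by Lemma 5.

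Let $Q$ be an antichain with $|w|^j$ points, so that $d(Q)=2^{|w|^j}$. By (3), the formula $\varphi_Q\wedge P_w$ is satisfiable exactly when $w\in K$. It can be built in polynomial time.

**Part 2.** Counting the antichains of a partial order, or equivalently its down-sets, is #P-complete [11]. By binary search, it suffices to decide whether $d(Q)\le N$, for $1\le N\le2^{|Q|}$.

The empty order has one down-set. Adding an isolated point doubles the number of down-sets, and adding a greatest element increases it by one. So we can build in polynomial time an order $R$ with $d(R)=2^{|Q|}-N+1$.

Let $Q'$ be obtained by placing all of $R$ above all of $Q$. Then $d(Q')=d(Q)+d(R)-1$. By (3), $d(Q)\le N$ holds exactly when $(\varphi_{Q'},2^{|Q|})\in\mathrm{Exact}(\mathcal T_{\mathrm{ACI}})$. ∎

## I Proofs for Theories from Table 2

The last three columns follow from Theorems 1, 3 and 4 and the facts below. These facts also show that the first four theories are decidable and shiny, and hence strongly polite [3].

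**$\mathcal T_{\mathrm{EQ}}$ and $\mathcal T_L$.** Both are smooth, and both are in NP, by guessing as in Lemma 5. A model can be cut down to the values of the variables and at most two further elements, so $\beta_{\mathcal T}$ is at most linear. Guessing an arrangement shows that $\mathrm{Exact}(\mathcal T_{\mathrm{EQ}})$ is in NP. The problem $\mathrm{Exact}(\mathcal T_L)$ is decidable because $L$ is. It is not in NP, since it contains $(P_w,1)$ exactly when $w\in L$.

**$\mathcal T_{\mathrm{set}}$.** New elements outside all $R_i$ belong to no expression $B$, so the theory is smooth.

From a model of $\varphi$, keep one arbitrary element, the values of the variables of $\varphi$, and $k$ elements of $B$ for each true atom $[\,|B|\ge k\,]$ of $\varphi$. Reinterpret the nullary predicates according to their meaning. The atoms of $\varphi$ keep their truth values, so $\beta_{\mathcal T}(\ell)\le2^{O(\ell)}$. The atoms $[\,|R_1|\ge2^j\,]$ rule out a polynomial bound.

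Represent variables by singleton sets, and fix the cardinality of the universe. This translates $\mathrm{Exact}(\mathcal T_{\mathrm{set}})$ into quantifier-free Boolean algebra with Presburger arithmetic, whose satisfiability problem is in NP [8]. Guessing the cardinality shows that the theory itself is in NP.

**$\mathcal T_{\mathrm{ACI}}$.** Appendix H gives $\beta_{\mathcal T}(\ell)\le2^\ell$, and (3) applied to antichains rules out a polynomial bound. The problem $\mathrm{Exact}(\mathcal T_{\mathrm{ACI}})$ is decidable by search. If it were in NP, then $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}$ by Theorem 5. The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ [18], so it would collapse.

**$\mathcal T^s_\varsigma$.** By [22], this theory is smooth and stably finite, is not finitely witnessable, and has the same satisfiable formulas as the theory of an uninterpreted unary function. So it is in NP, and by Proposition 1 its Busy Beaver function has no computable bound. If $\mathrm{Exact}(\mathcal T^s_\varsigma)$ were decidable, we could find the least model size of every satisfiable formula by search, and so compute that function. ∎
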